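\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,pifont}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{counterexample}{Counterexample}
\newtheorem{example}{Example}

\newcommand{\cmark}{\ding{51}}
\newcommand{\xmark}{\ding{55}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Emb}{\textit{Emb}}
\newcommand{\Lab}{\textit{Lab}}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Modelling Attribute Dependencies with Embeddings:\\ A Short Proof by Cancellation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An embedding model that pools the vectors of known attributes, and predicts further attributes from the result, performs a kind of inference. Schockaert (2021) determined which of ten such strategies can reproduce propositional entailment, and which can reproduce ranked default reasoning, between finitely many attributes. His central result is that averaging followed by a ReLU can do both, with a single vector per attribute. We give a simpler proof, in which the terms of a dot product are paired off so that everything cancels except a prescribed score. The only logical fact it uses is that premises are among their own consequences. It therefore applies to every reflexive operator on a finite set of attributes, in the same exponential dimension as the original non-monotonic construction. We also derive the six negative results for averaged, normalised and sigmoid based embeddings from one linear dependence, and include a full proof of the classification.
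\end{abstract}

\section{Introduction}
A common way to represent a document, or a previously unseen entity, is to pool the vectors of the attributes that were observed for it. Other attributes are then predicted by comparing their vectors with the pooled one. Such a model implicitly encodes rules, and these rules may have exceptions: it may predict \emph{nature} from \emph{safari}, but withdraw the prediction once \emph{apple} is observed as well.

\citet{Sch21}, from whom we borrow this example, asked which combinations of pooling and labelling can encode exactly the rules that follow from an arbitrary knowledge base. His answer is reproduced in Table~\ref{tab}. Its main positive part says that averaging followed by a ReLU can simulate every propositional knowledge base and every stratified knowledge base, even if the same attribute vectors are used for pooling and for labelling. The Hadamard product can do so too, given separate vectors for the two roles. Several related questions have been studied. \citet{Rud07} encoded closure operators on finite sets in three-layer networks, \citet{Sch24} examined when pooling can be read as accumulating evidence, and \citet{Mej26} simulated definite Horn programs by iterating a differentiable operator. For the results in Table~\ref{tab} themselves, the original proofs are the only ones we know of.

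Those proofs use four constructions for the ReLU and Hadamard strategies. In the non-monotonic case, they rank the interpretations, restate default entailment as a comparison of two maximal ranks, and use two chains of estimates to show that the highest ranked interpretations determine the sign of a weighted sum. In this paper we show that these steps can all be omitted. We choose the scores we want, and obtain weights from a triangular linear system. The obstacle is that, in the ReLU strategy, one vector has to serve two purposes: pooling calls for large negative entries, which then interfere with labelling. We remove the interference by scaling the coordinates so that the large terms cancel in pairs. The resulting argument (Proposition~\ref{prop:main}) covers all four cases without inspecting the knowledge base. On the negative side, a single counterexample replaces the five that were used for the first six rows of the table.

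Most ingredients are not ours. Using one coordinate per interpretation, and letting the ReLU or the product switch off those which violate a premise, is the idea of \citet{Sch21}. Solving the triangular system is M\"obius inversion on the subset lattice \citep{Rota64}, which also underlies the expansion of predicates into masks by \citet{MP69}. The counterexample adapts the proof of Radon's theorem \citep{Radon21}, as it is commonly used to bound the VC dimension of half-spaces and balls (for balls, see \citealp{Dud79}). What we add is the cancellation, the resulting extension to all reflexive operators, and the application of Radon's argument to pooled pairs of attributes. The proofs below do not depend on any cited result.

\section{Problem Setting}\label{sec:setting}
We work in the framework of \citet{Sch21}. Throughout, $\A$ is a finite non-empty set of attributes, which also serve as propositional atoms. An interpretation is identified with the set $T\subseteq\A$ of atoms that it makes true.

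\paragraph{Pooling and Labelling} Each attribute $a$ has an input vector $\mathbf{a}\in\mathbb{R}^m$ and an output vector $\tilde{\mathbf{a}}\in\mathbb{R}^m$. A non-empty set $S\subseteq\A$ is embedded by one of the following functions:
\begin{align*}
\Emb_{\textit{avg}}(S)&=\frac{1}{|S|}\sum_{a\in S}\mathbf{a} &
\Emb_{\textit{norm}}(S)&=\frac{\sum_{a\in S}\mathbf{a}}{\|\sum_{a\in S}\mathbf{a}\|}\\
\Emb_{\textit{had}}(S)&=\bigodot_{a\in S}\mathbf{a} &
\Emb_{\textit{sig}}(S)&=\argmax_{\mathbf{e}}\Big(\sum_{a\in S}\log\sigma(\mathbf{e}\cdot\mathbf{a})-\kappa\|\mathbf{e}\|^2\Big)\\
\Emb_{\textit{ord}}(S)&=\max_{a\in S}\mathbf{a}
\end{align*}
The product $\odot$ and the maximum act on each coordinate separately, $\Emb_{\textit{norm}}(S)=\mathbf{0}$ if the sum vanishes, $\sigma$ is the sigmoid function, and $\kappa>0$.\footnote{In \citet{Sch21}, the term $\kappa\|\mathbf{e}\|^2$ is printed with a plus sign. It is introduced there as a Gaussian prior which guarantees that a maximum exists, so it has to be subtracted.} Attributes are predicted by one of the following functions:
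\begin{align*}
\Lab_{\textit{dot}}(\mathbf{e})&=\{b\mid \mathbf{e}\cdot\tilde{\mathbf{b}}\geq\lambda_b\} &
\Lab_{\textit{dist}}(\mathbf{e})&=\{b\mid \|\mathbf{e}-\tilde{\mathbf{b}}\|\leq\theta_b\}\\
\Lab_{\textit{relu}}(\mathbf{e})&=\{b\mid \ReLU(\mathbf{e})\cdot\mathbf{b}\geq0\} &
\Lab_{\textit{ord}}(\mathbf{e})&=\{b\mid \mathbf{b}\preceq\mathbf{e}\}\\
\Lab_{\textit{tied}}(\mathbf{e})&=\{b\mid \mathbf{e}\cdot\mathbf{b}\geq0\}
\end{align*}
Here $\lambda_b\in\mathbb{R}$ and $\theta_b\geq0$ are thresholds, $\ReLU$ replaces negative coordinates by $0$, and $\preceq$ is the coordinate-wise order. The last three functions use only the input vectors. A \emph{strategy} is a choice of one function from each list, which we refer to by the subscripts, as in $(\textit{avg},\textit{relu})$.

\paragraph{Consequence Operators} By an \emph{operator} we mean any map $C:2^{\A}\to2^{\A}$. It is \emph{reflexive} if $S\subseteq C(S)$ for all $S$. A propositional knowledge base $K$ defines the reflexive operator
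\[
C_K(S)=\{b\in\A\mid K\models\textstyle\bigwedge S\rightarrow b\}.
\]
The operator $C_\Theta$ of a stratified knowledge base $\Theta$ is defined in Section~\ref{sec:nonmon}. A strategy \emph{simulates} $C$ if, in some dimension $m$, the vectors and thresholds can be chosen such that $\Lab(\Emb(S))=C(S)$ for every non-empty $S\subseteq\A$.\footnote{The empty set has no average. Our counterexamples do not use it, and the constructions for \textit{had} and \textit{ord} are also correct for $S=\emptyset$ if the empty product is $(1,\dots,1)$ and the empty maximum is $\mathbf{0}$.}

\begin{table}[t]
\centering
\begin{tabular}{llccl}
\toprule
$\Emb$ & $\Lab$ & \textbf{Monotonic} & \textbf{Non-mon.} & \textbf{Proved in}\\
\midrule
\textit{avg} & \textit{dot} & \xmark & \xmark & Counterexample~\ref{cx:span}\\
\textit{avg} & \textit{dist} & \xmark & \xmark & Counterexample~\ref{cx:span}\\
\textit{norm} & \textit{dot} & \xmark & \xmark & Counterexample~\ref{cx:span}\\
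\textit{norm} & \textit{dist} & \xmark & \xmark & Counterexample~\ref{cx:span}\\
\textit{sig} & \textit{dot} & \xmark & \xmark & Counterexample~\ref{cx:span}\\
\textit{sig} & \textit{dist} & \xmark & \xmark & Counterexample~\ref{cx:span}\\
\midrule
\textit{avg} & \textit{relu} & \cmark & \cmark & Propositions~\ref{prop:main} and~\ref{prop:nonmon}\\
\textit{had} & \textit{dot}, $\lambda_b=0$ & \cmark & \cmark & Propositions~\ref{prop:main} and~\ref{prop:nonmon}\\
\textit{had} & \textit{tied} & \xmark & \xmark & Counterexample~\ref{cx:tied}\\
\textit{ord} & \textit{ord} & \cmark & \xmark & Proposition~\ref{prop:ord}, Counterexample~\ref{cx:ord}\\
\bottomrule
\end{tabular}
\caption{The classification of \citet{Sch21}. A tick means that, over every finite $\A$, the strategy simulates every $C_K$ (monotonic) or every $C_\Theta$ (non-monotonic).\label{tab}}
\end{table}

\section{Monotonic Reasoning}
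Section~\ref{sec:neg} deals with the first six rows of Table~\ref{tab}. Section~\ref{sec:pos}, which can be read independently, contains the main proof.

\subsection{Embeddings as Linear Combinations}\label{sec:neg}
For \textit{avg}, \textit{norm} and \textit{sig}, the vector $\Emb(S)$ lies in the span of $\{\mathbf{a}\mid a\in S\}$. For the first two this holds by definition. For the third, projecting a vector from outside the span orthogonally onto it preserves each $\mathbf{e}\cdot\mathbf{a}$ and decreases $\|\mathbf{e}\|$, so such a vector is not a maximiser. This is the only property of these functions that we need.

\begin{counterexample}\label{cx:span}
Let $P$ consist of the six two-element subsets of $\{a_1,a_2,a_3,a_4\}$. Take a further attribute $x_I$ for every $I\subseteq P$, and let
\[
K=\{\textstyle\bigwedge p\rightarrow x_I\mid p\in I\subseteq P\},
\]
so that, for $p\in P$, we have $x_I\in C_K(p)$ iff $p\in I$. If $\Emb(S)$ always lies in the span of $\{\mathbf{a}\mid a\in S\}$, then $C_K$ cannot be simulated with $\Lab_{\textit{dot}}$ or with $\Lab_{\textit{dist}}$.

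Suppose it could, and put $\mathbf{e}_p=\Emb(p)$. The six vectors $(\mathbf{e}_p,1)$ lie in a space of dimension at most five. Hence there are reals $t_p$, not all zero, with $\sum_p t_p\mathbf{e}_p=\mathbf{0}$ and $\sum_p t_p=0$. It follows that $\sum_p t_p\,h(\mathbf{e}_p)=0$ for every affine function $h$.

Let $I=\{p\mid t_p>0\}$ and $J=P\setminus I$. Write the condition $b\in\Lab(\mathbf{e})$ as $f_b(\mathbf{e})\geq0$, where $f_b(\mathbf{e})$ is $\mathbf{e}\cdot\tilde{\mathbf{b}}-\lambda_b$ or $\theta_b^2-\|\mathbf{e}-\tilde{\mathbf{b}}\|^2$, respectively. In both cases $h=f_{x_I}-f_{x_J}$ is affine. For $p\in I$, the attribute $x_I$ is predicted and $x_J$ is not, so $h(\mathbf{e}_p)>0$. Likewise $h(\mathbf{e}_p)<0$ for $p\in J$. Thus $\sum_p t_p\,h(\mathbf{e}_p)>0$, a contradiction.
\end{counterexample}

\subsection{Modelling Reflexive Operators with Embeddings}\label{sec:pos}
We now come to the main result. It applies in particular to $C_K$, for every propositional knowledge base $K$, whether consistent or not.

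\begin{proposition}\label{prop:main}
Every reflexive operator $C$ over a finite set $\A$ is simulated, in dimension $2^{|\A|}$, by $(\textit{had},\textit{dot})$ with all thresholds equal to $0$, and by $(\textit{avg},\textit{relu})$.
\end{proposition}
\begin{proof}
For each attribute $b$, define numbers $w_b(T)$, for $T\subseteq\A$, by requiring for all $S\subseteq\A$ that
\begin{equation}\label{eq:w}
\sum_{T\supseteq S}w_b(T)=
\begin{cases}
0&\text{if $b\in C(S)$}\\
-1&\text{otherwise.}
\end{cases}
\end{equation}
Going from larger sets to smaller ones, the equation for $S$ determines $w_b(S)$. Since $C$ is reflexive, this recursion gives $w_b(T)=0$ whenever $b\in T$.

We index coordinates by the sets $T\subseteq\A$. For $(\textit{had},\textit{dot})$, let $\mathbf{a}_T$ be $1$ if $a\in T$ and $0$ otherwise, and let $\tilde{\mathbf{b}}_T=w_b(T)$. Then $\Emb_{\textit{had}}(S)\cdot\tilde{\mathbf{b}}$ is the sum in \eqref{eq:w}, which is non-negative iff $b\in C(S)$.

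For $(\textit{avg},\textit{relu})$, choose $r\geq1$ with $r^2\geq|\A|+\max_{b,T}|w_b(T)|$, and let
\begin{equation}\label{eq:vec}
\mathbf{a}_T=
\begin{cases}
r^{|T|}&\text{if $a\in T$}\\
r^{-|T|}\,w_a(T)-r^{|T|+2}&\text{otherwise.}
\end{cases}
\end{equation}
An entry of the second kind is at most $-|\A|\,r^{|T|}$. Coordinate $T$ of $\Emb_{\textit{avg}}(S)$ is therefore $r^{|T|}$ if $S\subseteq T$ and negative otherwise, so
\begin{equation}\label{eq:score}
\ReLU(\Emb_{\textit{avg}}(S))\cdot\mathbf{b}=\sum_{T\supseteq S}r^{|T|}\,\mathbf{b}_T.
\end{equation}
If $b\in S$, then all terms are positive, and $b\in C(S)$ by reflexivity. If $b\notin S$, the supersets of $S$ split into pairs $T$, $T\cup\{b\}$ with $b\notin T$, and each pair contributes
\[
\big(w_b(T)-r^{2|T|+2}\big)+r^{2|T|+2}=w_b(T).
\]
As $w_b(T\cup\{b\})=0$, the score \eqref{eq:score} is then once more the sum in \eqref{eq:w}.
\end{proof}

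\noindent Reflexivity cannot simply be dropped for $(\textit{avg},\textit{relu})$, because $\ReLU(\mathbf{a})\cdot\mathbf{a}\geq0$ forces $a$ to be predicted from $\{a\}$.

For the last two rows of Table~\ref{tab}, the arguments of \citet{Sch21} take only a few lines. We restate them to keep the proof of the classification complete.

\begin{counterexample}\label{cx:tied}
Let $K=\{a\rightarrow b\}$. Then $b\in C_K(\{a\})$ and $a\notin C_K(\{b\})$. The strategy $(\textit{had},\textit{tied})$ decides both questions by testing $\mathbf{a}\cdot\mathbf{b}\geq0$, so it does not simulate $C_K$.
\end{counterexample}

\begin{proposition}\label{prop:ord}
For every propositional knowledge base $K$ over a finite set $\A$, the strategy $(\textit{ord},\textit{ord})$ simulates $C_K$.
\end{proposition}
\begin{proof}
For $T\subseteq\A$, let $\mathbf{a}_T=1$ if $T$ is a model of $K$ with $a\notin T$, and $\mathbf{a}_T=0$ otherwise. Then $\mathbf{b}\preceq\Emb_{\textit{ord}}(S)$ fails iff some model of $K$ contains $S$ but not $b$, that is, iff $b\notin C_K(S)$.
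\end{proof}

\section{Non-Monotonic Reasoning}\label{sec:nonmon}
A \emph{stratified knowledge base} is a sequence $\Theta=(\alpha_1,\dots,\alpha_k)$ of propositional formulas. Under the ranked semantics used by \citet{Sch21}, which follows \citet{LM92}, we have $b\in C_\Theta(S)$ iff for some $i\in\{0,\dots,k\}$ the formula $\alpha_1\wedge\dots\wedge\alpha_i\wedge\bigwedge S$ entails $b$ and does not entail $\neg b$. No new construction is needed for these operators.

\begin{proposition}\label{prop:nonmon}
For every stratified knowledge base $\Theta$ over a finite set $\A$, the operator $C_\Theta$ is simulated by $(\textit{had},\textit{dot})$ with all thresholds equal to $0$, and by $(\textit{avg},\textit{relu})$.
\end{proposition}
\begin{proof}
If $b\in S$, the satisfiable formula $\bigwedge S$ entails $b$ and not $\neg b$. Taking $i=0$ shows that $C_\Theta$ is reflexive, so Proposition~\ref{prop:main} applies.
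\end{proof}

\begin{example}\label{ex}
Abbreviate safari, apple and nature to $s$, $a$ and $n$, and let $\Theta=(s\wedge a\rightarrow\neg n,\ s\rightarrow n)$. Then $C_\Theta(\{s\})=\{s,n\}$, and $C_\Theta(S)=S$ for all other $S\subseteq\{s,a,n\}$. From \eqref{eq:w} we get $w_n(\{s,a\})=-1$ and $w_n(\{s\})=1$. All weights lie in $\{-1,0,1\}$, so we may take $r=2$. For premise sets containing $s$, only the following coordinates can survive the ReLU:
\[
\begin{array}{lrrrr}
\toprule
T&\{s\}&\{s,n\}&\{s,a\}&\{s,a,n\}\\
\midrule
\mathbf{n}&\frac12-8&4&-\frac14-16&8\\[2pt]
\ReLU(\Emb_{\textit{avg}}(\{s\}))&2&4&4&8\\
\ReLU(\Emb_{\textit{avg}}(\{s,a\}))&0&0&4&8\\
\bottomrule
\end{array}
\]
Given $s$, the score of $n$ is $(-15+16)+(-65+64)=0$, so $n$ is predicted. Adding $a$ switches off the first pair, and the score drops to $-1$.
\end{example}

\noindent It remains to justify the crosses in the non-monotonic column. The knowledge bases $K$ of Counterexamples~\ref{cx:span} and~\ref{cx:tied} hold when all atoms are true, so they are consistent with every $S$. Hence $C_K=C_\Theta$ for the one-element sequence $\Theta=(\bigwedge K)$, and both counterexamples carry over. The final entry follows from monotonicity, as observed by \citet{Sch21}.

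\begin{counterexample}\label{cx:ord}
If $S\subseteq S'$ then $\Emb_{\textit{ord}}(S)\preceq\Emb_{\textit{ord}}(S')$, so $(\textit{ord},\textit{ord})$ never withdraws a prediction when a premise is added. It therefore does not simulate the operator of Example~\ref{ex}.
\end{counterexample}

\section{Concluding Remarks}
The ReLU and Hadamard strategies can model classical and default reasoning for one and the same reason: over finitely many attributes, and given enough dimensions, they can model every reflexive operator. This includes operators which are not closed under chaining, such as the one that applies a set of rules only once. Similarly, the six negative results have a common cause, which also affects any attention mechanism that returns a linear combination of fixed attribute vectors, when it is followed by $\Lab_{\textit{dot}}$ or $\Lab_{\textit{dist}}$.

The classification places no restrictions on size, and we have not tried to optimise it. Our dimension $2^{|\A|}$ equals that of the non-monotonic constructions of \citet{Sch21}, but his monotonic constructions are smaller when $K$ has few models. Counterexample~\ref{cx:span} uses $68$ attributes, whereas his counterexamples use at most twelve. It would be interesting to know for which classes of operators a cancellation as in \eqref{eq:vec} can be arranged with polynomially many coordinates.

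\end{document}
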